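\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,latexsym}
\usepackage{hyperref}

\renewcommand{\baselinestretch}{1.1}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bfeta}{\boldsymbol{\eta}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\bOne}{\boldsymbol{1}}
\newcommand{\bZero}{\boldsymbol{0}}
\newcommand{\cD}{{\cal D}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{example}[theo]{Example}
\newtheorem{rems}[theo]{Remarks}

\newcommand{\EndProof}{\hfill {\scriptsize $\Box$}}
\newcommand{\EndExample}{\hfill {\scriptsize $\blacksquare$}}
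\numberwithin{equation}{section}

\begin{document}

\title{{\sc Shapley Values: Exactness of Paired Sampling by Reflection}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Shapley values of machine learning predictions are commonly estimated by sampling coalitions (KernelSHAP) or permutations (PermutationSHAP). Mayer and W\"uthrich proved that the paired versions of both estimates are exact if no interaction has order above two. We derive both statements from a one-line identity: replacing the sampled coalitions by their complements reflects the estimate through a fixed center. The proof needs no score equations, no orthogonal decomposition and no least squares characterization of the Shapley values, and it is not tied to the square loss. We also give self-contained proofs of the accompanying asymptotic normality and additive recovery results.
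\end{abstract}

\section{Introduction}

The Shapley \cite{Shapley} values divide the payoff of a cooperative game among its players. In machine learning the players are feature components and the payoff is a prediction; see Lundberg--Lee \cite{LL}. An exact computation visits every coalition, so one usually works with a sample.

Let ${\cal Q}=\{1,\ldots,q\}$, $q\ge 2$, be the set of players. We identify a coalition with its indicator vector $\bZ\in\{0,1\}^q$, and we write $\bZ^c=\bOne-\bZ$ for its complement. A {\it value function} is a map $\nu:\{0,1\}^q\to\R$, normalized to $\nu(\bZero)=0$. An {\it allocation} is a vector $\bpsi\in\R^q$ with $\bOne^\top\bpsi=\nu(\bOne)$. Its {\it residual} at $\bZ$ is
\begin{equation*}
R(\bZ,\bpsi)=\nu(\bZ)-\bZ^\top\bpsi .
\end{equation*}
Both sampling methods select an allocation by looking at its residuals on a list of coalitions.

\paragraph{PermutationSHAP}
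A permutation $\pi=(\pi_1,\ldots,\pi_q)$ of ${\cal Q}$ has the {\it initial segments} ${\cal C}_k=\{\pi_1,\ldots,\pi_k\}$, $0\le k\le q$. Its {\it marginal vector} $\bB_\pi$ pays $\nu({\cal C}_k)-\nu({\cal C}_{k-1})$ to player $\pi_k$. In other words, $\bB_\pi$ is the only allocation with zero residual on all initial segments of $\pi$. The Shapley values are the average
\begin{equation}\label{Shapley values}
\bphi=\frac{1}{q!}\sum_\pi \bB_\pi .
\end{equation}
Castro et al.~\cite{Castro} and \v{S}trumbelj--Kononenko \cite{SK} sample from this average. The `Paired-Sampling PermutationSHAP' estimate belonging to $\pi$ is $(\bB_\pi+\bB_{\rho(\pi)})/2$, where $\rho(\pi)=(\pi_q,\ldots,\pi_1)$. For several permutations one takes the mean of these estimates.

\paragraph{KernelSHAP}
A {\it design} is a list of coalitions $\cD=(\bZ_1,\ldots,\bZ_n)$. The `Sampling KernelSHAP' estimate of Lundberg--Lee \cite{LL} is the allocation that minimizes
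\begin{equation*}
L_{\cD}(\bpsi)=\sum_{i=1}^n R(\bZ_i,\bpsi)^2 .
\end{equation*}
The `Paired-Sampling KernelSHAP' estimate of Covert--Lee \cite{CL} is the allocation that minimizes $L_{\cD}+L_{\cD^c}$, where $\cD^c=(\bZ_1^c,\ldots,\bZ_n^c)$. The design has {\it full rank} if $\bZ_1,\ldots,\bZ_n,\bOne$ span $\R^q$. An allocation is then determined by its fitted values $\bZ_i^\top\bpsi$, so each of the two least squares problems has exactly one solution.

\paragraph{Contributions}
Our subject is the following result of Mayer--W\"uthrich \cite[Section 2.4, Corollary 2.5 and Proposition 3.1]{MW}. It covers all value functions with interactions of order at most two, linear terms being included through $Z_j^2=Z_j$.

\begin{theo}\label{main}
Let $\nu(\bZ)=\bZ^\top A\bZ$ with $A\in\R^{q\times q}$, and set $\bbeta=(A+A^\top)\bOne/2$.
\begin{itemize}
\item[(a)] The Paired-Sampling KernelSHAP estimate is $\bbeta$ for every design of full rank.
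\item[(b)] The Paired-Sampling PermutationSHAP estimate is $\bbeta$ for every permutation.
\item[(c)] The Shapley values are $\bphi=\bbeta$.
\end{itemize}
\end{theo}

(1) Our main contribution is a proof of all three parts from one observation: taking complements of coalitions reflects allocations through $\bbeta$. The estimate in (a) is its own mirror image, and the estimate in (b) is the midpoint between a point and its mirror image. So both equal $\bbeta$, and (c) follows by averaging.
(2) The same lines extend (a) to arbitrary weights and loss functions.
(3) For completeness, we also prove the asymptotic normality, variance reduction and additive recovery results of \cite{MW}. These proofs use standard arguments, and Theorem \ref{main} does not depend on them.

\medskip

Two comments place our proof in the literature. The first concerns the existing proofs. For (a), Mayer--W\"uthrich \cite{MW} eliminate one coordinate, differentiate the paired loss, and reduce the score equations to those of a linear value function. They recognize the solution as $\bphi$ through the least squares characterization of Charnes et al.~\cite{Charnes} and Lundberg--Lee \cite{LL}. Fumagalli--Witter--Musco \cite[Theorem 5.1]{Poly} obtain kernel exactness from a comparison with quadratic regression. Fumagalli et al.~\cite[Observation 3.1 and Theorem 3.2]{Odd} split $\nu$ into an odd and an even part. They show that the even part has Shapley values zero and that the paired least squares problem decouples; exactness then follows because the odd part of a quadratic is affine. The last two papers prove more than Theorem \ref{main}(a). All three routes rest on the algebra of the square loss, and (b) is handled apart, by adding up interaction coefficients as in \cite{MW} and Zhao et al.~\cite[Proposition 3]{Zhao}. That computation is already short. Our saving is that the least squares problem is never differentiated, expanded or decomposed, and that (b) needs no computation of its own.

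The second comment concerns the ingredients. Part (c), and the fact that the residual of $\bbeta$ is a cut weight, go back to the graph games of Deng--Papadimitriou \cite{DP}. That fact is the case $\bh=\bZero$ of identity \eqref{reflection} below, and an equivalent formula is used in \cite[Section 2.4]{MW}. Kar et al.~\cite{Kar} study games in which a player's marginal contributions to complementary coalitions have a constant sum, which is the property in (b). The idea that a symmetry of the game forces different allocation rules to agree is developed by Gonz\'alez-D\'iaz--S\'anchez-Rodr\'iguez \cite{GS} under the name of reverse symmetry. What we add is to apply such a reflection to sampled lists of coalitions, reading $\bB_\pi$ as one more fit to such a list.

\bigskip

{\bf Organization.} Section \ref{sec kernel} treats KernelSHAP and Section \ref{sec permutation} treats PermutationSHAP. The whole proof of Theorem \ref{main} is Section \ref{sec order two} together with the first two paragraphs of Section \ref{sec permutation}, and it can be read directly from here. Section \ref{sec additive} deals with additive recovery, and Section \ref{sec conclusions} summarizes. The proofs of the supplementary propositions are in the appendix.

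\section{Sampling KernelSHAP}\label{sec kernel}

\subsection{Asymptotic normality}

In this subsection $\nu$ is arbitrary. A tilde removes the last component of a vector, and we set $\bX(\bZ)=\widetilde{\bZ}-Z_q\widetilde{\bOne}$. This linear map from $\R^q$ onto $\R^{q-1}$ has kernel $\R\bOne$. Hence a design has full rank if and only if the matrix with rows $\bX(\bZ_i)^\top$ has rank $q-1$, which is the rank condition of \cite{MW}.

Let $p$ be the distribution on the coalitions of sizes $0<s<q$ with weights proportional to $(s-1)!\,(q-s-1)!$. This is the normalized Shapley kernel, and $\bZ\sim p$ implies $\bZ^c\sim p$. For $\bZ\sim p$ define
\begin{gather*}
\bxi(\bZ)=R(\bZ,\bphi)\,\bX(\bZ),\qquad \bfeta(\bZ)=\bxi(\bZ)+\bxi(\bZ^c),\\
{\cal J}=\E\big[\bX\bX^\top\big],\qquad {\cal I}=\E\big[\bxi\bxi^\top\big],\qquad {\cal I}_2=\E\big[\bfeta\bfeta^\top\big].
\end{gather*}
These are the matrices of the same names in \cite[Section 2]{MW}.

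\begin{prop}\label{prop CLT}
Let $\bZ_1,\bZ_2,\ldots$ be i.i.d.~with law $p$. Almost surely, the design $(\bZ_1,\ldots,\bZ_n)$ has full rank for all large $n$. Its unpaired and paired KernelSHAP estimates $\bpsi_n$ and $\bpsi_n^{PS}$, defined arbitrarily if the rank is not full, satisfy as $n\to\infty$
\begin{align*}
\sqrt n\,\big(\widetilde{\bpsi}_n-\widetilde{\bphi}\big)&~\Longrightarrow~{\cal N}(\bZero,{\cal T}),
&{\cal T}&={\cal J}^{-1}{\cal I}{\cal J}^{-1},\\
\sqrt n\,\big(\widetilde{\bpsi}{}_n^{PS}-\widetilde{\bphi}\big)&~\Longrightarrow~{\cal N}(\bZero,{\cal T}_2),
&{\cal T}_2&=(2{\cal J})^{-1}{\cal I}_2(2{\cal J})^{-1}.
\end{align*}
Moreover, ${\cal T}-{\cal T}_2$ is positive semi-definite.
\end{prop}

We allow singular covariance matrices, so no value function has to be excluded. The proof in the appendix does without the general M-estimation theory invoked in \cite{MW}.

\subsection{Interactions of order 2}\label{sec order two}

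Let $\nu(\bZ)=\bZ^\top A\bZ$. Replacing $A$ by $(A+A^\top)/2$ changes neither $\nu$ nor $\bbeta$, so we take $A$ symmetric and $\bbeta=A\bOne$. Since $\bOne^\top\bbeta=\nu(\bOne)$, the allocations are the vectors $\bbeta+\bh$ with $\bOne^\top\bh=0$. They satisfy the {\it reflection identity}
\begin{equation}\label{reflection}
\boxed{~R(\bZ,\bbeta+\bh)~=~-\bZ^\top A\bZ^c-\bZ^\top\bh~=~R(\bZ^c,\bbeta-\bh).~}
\end{equation}
The first equality is $\bZ^\top A\bZ-\bZ^\top A\bOne=-\bZ^\top A\bZ^c$. For the second, note that the middle expression is unchanged when $(\bZ,\bh)$ is replaced by $(\bZ^c,-\bh)$, because $A=A^\top$ and $\bOne^\top\bh=0$.

\medskip

\noindent{\bf Proof of Theorem \ref{main}(a).}
By \eqref{reflection}, passing from $\bbeta+\bh$ to $\bbeta-\bh$ only swaps the two residuals within each pair $\bZ_i,\bZ_i^c$. Hence, if $\bbeta+\bh$ minimizes the paired loss, so does $\bbeta-\bh$. The minimizer is unique, so $\bh=\bZero$.
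\EndProof

\section{Sampling PermutationSHAP}\label{sec permutation}

{\bf Proof of Theorem \ref{main}(b).}
Write $\bB_\pi=\bbeta+\bh$. This allocation has zero residual on the initial segments of $\pi$. By \eqref{reflection}, $\bbeta-\bh$ has zero residual on their complements, which are the initial segments of $\rho(\pi)$. Thus $\bB_{\rho(\pi)}=\bbeta-\bh$, and the mean of the two vectors is $\bbeta$.
\EndProof

\medskip

\noindent{\bf Proof of Theorem \ref{main}(c).}
Average (b) over all permutations $\pi$ and use \eqref{Shapley values}.
\EndProof

\medskip

This completes the proof of Theorem \ref{main}. A small example shows the reflection in both methods.

\begin{example}[mirror images]\normalfont
Take $q=3$ and $\nu(\bZ)=2Z_1Z_2+4Z_2Z_3$, so that $\bbeta=(1,3,2)^\top$. The permutation $(1,2,3)$ has marginal vector $(0,2,4)^\top$, and its reverse has $(2,4,0)^\top$. The unpaired KernelSHAP estimate is $(2,2,2)^\top$ on the three singletons, and it is $(0,4,2)^\top$ on their complements. In both cases the midpoint is $\bbeta$.
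\EndExample
\end{example}

\begin{rems}\normalfont
The first two items follow from the proof at no extra cost. The last two correct side remarks in \cite[Section 2.4]{MW}.
\begin{itemize}
\item The proof of (a) applies verbatim to
\begin{equation*}
\sum_{i=1}^n w_i\Big(\ell\big(R(\bZ_i,\bpsi)\big)+\ell\big(R(\bZ_i^c,\bpsi)\big)\Big),
\end{equation*}
for any weights $w_i$ and any function $\ell:\R\to\R$. If $\nu$ is bilinear and this loss has a unique minimizing allocation, that allocation is $\bphi$.

\item For bilinear $\nu$, identity \eqref{reflection} gives $L_{\cD}(\bbeta+\bh)=L_{\cD^c}(\bbeta-\bh)$. So the {\it unpaired} estimates on a full rank design $\cD$ and on $\cD^c$ are mirror images. Under i.i.d.~sampling from $p$, the two designs have the same law, and one has full rank exactly if the other does. Conditionally on full rank, the unpaired estimate is therefore unbiased for every $n\ge q-1$.

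\item Full rank cannot be replaced by linear independence of $q-1$ coalitions. For $q=3$ and the coalitions $\{1\}$ and $\{2,3\}$, the paired loss depends on $\psi_1$ only.

\item Agreement of all paired estimates does not imply that $\nu$ is bilinear. The value function $(Z_1-Z_2)^2(Z_3-Z_4)^2$ has order four. It is invariant under complements, so the two outer terms of \eqref{reflection} agree with $\bbeta=\bZero$. The proofs above use nothing else, and all paired estimates vanish.
\end{itemize}
\end{rems}

For an arbitrary $\nu$ and a uniformly distributed $\pi$, the vector $(\bB_\pi+\bB_{\rho(\pi)})/2$ is bounded and has mean $\bphi$. The mean of $n$ independent copies is thus unbiased and strongly consistent. By the central limit theorem (CLT), it is asymptotically normal with asymptotic covariance matrix $\Sigma={\rm Var}(\bB_\pi+\bB_{\rho(\pi)})/4$, as noted in \cite[Section 3]{MW}.

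\section{Additive recovery property}\label{sec additive}

Suppose that a non-empty group ${\cal A}\subseteq{\cal Q}$ does not interact with the other players, that is,
\begin{equation}\label{split}
\nu(\bZ)=\nu_1(\bZ_{\cal A})+\nu_2(\bZ_{{\cal Q}\setminus{\cal A}}),
\end{equation}
where $\bZ_{\cal A}=(Z_j)_{j\in{\cal A}}$. If $\nu$ is a sum over several disjoint groups, then \eqref{split} holds for each of them. The next statement therefore contains \cite[Corollary 4.1, Propositions 4.2 and 4.4]{MW}.

\begin{prop}\label{prop additive}
Assume \eqref{split}, and let $\bpsi$ be the Paired-Sampling PermutationSHAP estimate of any permutation. Then $\sum_{j\in{\cal A}}\psi_j=\sum_{j\in{\cal A}}\phi_j$. If in addition $\nu_1(\bZ_{\cal A})=\sum_{j,k\in{\cal A}}a_{j,k}Z_jZ_k$, then
\begin{equation*}
\psi_j=\phi_j=\frac12\sum_{k\in{\cal A}}(a_{j,k}+a_{k,j})\qquad\text{for all $j\in{\cal A}$.}
\end{equation*}
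\end{prop}

Mayer--W\"uthrich \cite{MW} show numerically that the kernel version lacks both properties. The following counterexample can be checked by hand.

\begin{example}[no additive recovery for KernelSHAP]\normalfont
Take $q=4$, $\nu(\bZ)=Z_1Z_2Z_3$ and ${\cal A}=\{4\}$, so that $\nu_1=0$ and $\phi_4=0$. The design $\{1\},\{2\},\{3\}$ has full rank, and its paired loss is $\sum_{j=1}^3\big(\psi_j^2+(1-\psi_j)^2\big)$. The minimizer has $\psi_1=\psi_2=\psi_3=1/2$, which leaves $\psi_4=-1/2$.
\EndExample
\end{example}

\section{Conclusions}\label{sec conclusions}

For value functions of order at most two, taking complements of coalitions reflects allocations through the Shapley values. This one fact makes both paired-sampling methods exact. For KernelSHAP it has to be combined only with the uniqueness of the minimizer, so neither the Shapley kernel nor the square loss plays a role. For PermutationSHAP it has to be combined only with the fact that reversing a permutation complements its initial segments.

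\appendix

\section{Proofs}

{\bf Proof of Proposition \ref{prop CLT}.}
We first show $\E[\bxi]=\bZero$. This is the least squares characterization of Charnes et al.~\cite{Charnes}, which we verify by counting. The value function $e(\bZ)=R(\bZ,\bphi)$ vanishes at $\bZero$ and $\bOne$. Its marginal vectors are $\bB_\pi-\bphi$, so their sum over $\pi$ is zero. Consider the $j$-th component of this sum and a coalition $\bZ$ of size $0<s<q$. If $Z_j=1$, the term $e(\bZ)$ is added $(s-1)!\,(q-s)!$ times. If $Z_j=0$, it is subtracted $s!\,(q-s-1)!$ times. In both cases its coefficient is $(s-1)!\,(q-s-1)!\,(qZ_j-s)$. Therefore
\begin{equation*}
\E_{\bZ\sim p}\big[e(\bZ)\,(qZ_j-\bOne^\top\bZ)\big]=0\qquad\text{for all $j\in{\cal Q}$.}
\end{equation*}
Subtracting the equation for $j=q$ from the others gives $\E[\bxi]=\bZero$. Since $\bZ^c\sim p$, also $\E[\bfeta]=\bZero$.

The singletons $\{1\},\ldots,\{q-1\}$ have positive probability, and $\bX$ maps them to the unit vectors. So ${\cal J}$ is positive definite, and almost surely the design eventually has full rank. Every allocation $\bpsi$ satisfies $\bOne^\top(\bpsi-\bphi)=0$, which gives
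\begin{equation*}
R(\bZ,\bpsi)=e(\bZ)-\bX(\bZ)^\top\big(\widetilde{\bpsi}-\widetilde{\bphi}\big).
\end{equation*}
Set $\widehat{\cal J}_n=n^{-1}\sum_{i=1}^n\bX(\bZ_i)\bX(\bZ_i)^\top$ and note that $\bX(\bZ^c)=-\bX(\bZ)$. Under full rank, the ordinary least squares formula yields
\begin{align*}
\sqrt n\,\big(\widetilde{\bpsi}_n-\widetilde{\bphi}\big)&=\big(\widehat{\cal J}_n\big)^{-1}\,\frac{1}{\sqrt n}\sum_{i=1}^n\bxi(\bZ_i),\\
\sqrt n\,\big(\widetilde{\bpsi}{}_n^{PS}-\widetilde{\bphi}\big)&=\big(2\widehat{\cal J}_n\big)^{-1}\,\frac{1}{\sqrt n}\sum_{i=1}^n\bfeta(\bZ_i).
\end{align*}
The summands are i.i.d., bounded and centered, and $\widehat{\cal J}_n\to{\cal J}$ almost surely by the law of large numbers. The CLT and Slutsky's lemma give both limits.

Finally, set $\bdelta=\bxi(\bZ)-\bxi(\bZ^c)$. Then
\begin{equation*}
\bfeta\bfeta^\top+\bdelta\bdelta^\top=2\,\bxi(\bZ)\bxi(\bZ)^\top+2\,\bxi(\bZ^c)\bxi(\bZ^c)^\top .
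\end{equation*}
Taking expectations gives $4{\cal I}-{\cal I}_2=\E[\bdelta\bdelta^\top]$. Hence ${\cal T}-{\cal T}_2={\cal J}^{-1}\E[\bdelta\bdelta^\top]{\cal J}^{-1}/4$ is positive semi-definite.
\EndProof

\bigskip

\noindent{\bf Proof of Proposition \ref{prop additive}.}
We use the restriction argument of \cite{MW}. The term $\nu_2$ does not change when a player of ${\cal A}$ joins a coalition. So the ${\cal A}$-components of $\bB_\pi$ form the marginal vector of $\nu_1$ for the order that $\pi$ induces on ${\cal A}$. Their sum is $\nu_1(\bOne_{\cal A})-\nu_1(\bZero_{\cal A})$ for every $\pi$. The same then holds for every average of marginal vectors, in particular for $\bpsi$ and $\bphi$.

Reversing $\pi$ reverses the induced order on ${\cal A}$. If $\nu_1$ is bilinear, Theorem \ref{main}(b) applied to $\nu_1$ gives the stated value of $\psi_j$ for every $\pi$; the case $|{\cal A}|=1$ is immediate. Averaging over $\pi$ gives the same value for $\phi_j$.
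\EndProof

\end{document}
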